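\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\x}{\mathbf x}
\newcommand{\m}{\mathbf m}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bb}{\mathbf b}
\newcommand{\Q}{\mathbf Q}
\newcommand{\R}{\mathbf R}
\newcommand{\Y}{\mathbf Y}
\newcommand{\M}{\mathbf M}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}

\title{Response prediction for multilayer networks of vanishing total degree: exact thresholds and optimal rates}
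\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider networks on a common set of $n$ nodes whose score matrices, in the \textit{common subspace independent edge} model, lie on an unknown curve. A few networks carry responses that are linear in arclength, and $N$ others are unlabeled. We ask when a response can be predicted as well as if the arclengths were known. We work in the regime where the expected degree $D$, summed over all networks, tends to zero. Almost every node is then isolated in every network, and the common subspace cannot be estimated. We attach two explicit indices $\iota$ and $\kappa$ to every model, and prove that locally uniformly consistent prediction is possible if and only if $nD^{\iota}/N\to\infty$ and $nD^{\kappa}\to\infty$. Generically $\kappa=3$, so the critical number of edges in the whole collection is $n^{2/3}$ when $N\le n^{1/3}$. Every integer $\kappa\ge3$ occurs. For a class of models that is generic in rank at least three, we also find the local minimax rate and attain it in polynomial time.
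\end{abstract}

\section{Introduction}\label{sec:intro}

Stochastic blockmodels \cite{HLL} and random dot product graphs \cite{YS} explain the edges of a network through latent positions of its nodes. The common subspace independent edge (COSIE) model \cite{Arroyo} extends them to several networks, or layers, on the same nodes. The layers share a subspace, and each has its own small score matrix.

Acharyya, Arroyo, Clayton, Zlatic, Park and Priebe \cite{source} placed the score matrices on an unknown curve and let a response depend linearly on arclength. They estimate the score matrices spectrally, apply isomap, and regress on the result. They show that, along some sequence of graph sizes and sample sizes, this prediction approaches that of an oracle who knows the arclengths. Related guarantees exist for time series of networks \cite{TS} and for latent positions on a manifold \cite{TP}. These results leave open how much data the task requires.

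Let $\rho$ be the order of the edge probabilities. With $N$ layers on $n$ nodes, the total degree of a node is of order $D=Nn\rho$. The limit theorems for score matrices in \cite{Arroyo,SGY} assume at least logarithmic degree in each layer. Bias-adjusted spectral clustering \cite{LL} works when $\sqrt N n\rho$ exceeds a logarithmic factor. Lei, Zhang and Zhu \cite{LZZ} show for a two-block model that, with unlimited computation, communities are recoverable when $D\to\infty$ and undetectable when $D\to0$. This suggests that prediction should also fail when $D\to0$.

In this article we show that it usually does not, and we determine exactly when it does. The answer depends on integers $r$, $\iota$ and $\kappa\in\{2r+1,2r+2\}$ that are computed from the model by linear algebra. When $D\to0$, prediction that is consistent uniformly near a given model is possible if and only if
\[
nD^{\iota}/N\to\infty\qquad\text{and}\qquad nD^{\kappa}\to\infty .
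\]
The first quantity counts trees with $\iota$ edges that use a given layer, and these locate the layer on the curve. The second counts trees with $\kappa$ edges in the union of the layers, and these determine lengths along the curve. For a $C^\gamma$ curve sampled with mesh $\eta$, we attain the error
\[
\Big(\frac{N}{nD^{\iota}}\Big)^{1/2}+(nD^{2r+1})^{-\gamma/(2\gamma+1)}+(nD^{\kappa})^{-1/2}+\eta^{\gamma}.
\]
The last three terms are unavoidable at every model. So is the first, under a condition that holds whenever $\iota\le2$. Generic models of rank at least three have $\iota\le2$ and $\kappa=3$.

The closest earlier method is that of Bickel, Chen and Levina \cite{BCL}. They estimate a single blockmodel from tree counts, under a Krylov-type rank condition and with degree bounded away from zero. Gunderson, Bravo-Hermsdorff and Orbanz \cite{GBO} recover blockmodels from densities of glued rooted subgraphs. Our recovery of score matrices uses such gluing, in the manner of the Ho--Kalman algorithm \cite{HK}. Kong and Valiant \cite{KV} showed in regression that a functional can be estimable from far too few data to fit the model. The term $\eta^\gamma$, and the use of many small bumps to bound it below, come from noiseless metric learning \cite{AC,ABL}. Our contributions are the exact tree sizes needed at each model, an estimator that reaches them without knowing the order of the layers, and a Fisher information bound that gives the converse.

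\textit{Section \ref{sec:def}} defines the indices. \textit{Section \ref{sec:model}} gives the sampling model and the algorithm, and \textit{Section \ref{sec:theory}} states the results. \textit{Section \ref{sec:ex}} computes the indices in examples, and \textit{Section \ref{sec:disc}} lists what remains open. Proofs are in the Appendix.

\section{Important definitions and results}\label{sec:def}

\subsection{Preliminaries on COSIE graphs along a curve}

Fix integers $d\ge2$ and $\gamma\ge2$. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix.

\begin{definition}\label{def:model}
A \emph{model} is a pair $(\mu,\psi)$. Here $\mu$ is a compactly supported law on $\RR^d$ with $\E\x\x^\top=\mathbf I$, and $\psi$ is an injective $C^\gamma$ map from $[0,1]$ to the symmetric $d\times d$ matrices whose derivative never vanishes. We require that $\x^\top\psi(u)\x'>0$ for all $u$ and all $\x,\x'$ in the support of $\mu$, and that the matrices $\psi(u)$ have no common null vector.

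Given positions $u_k\in[0,1]$, put $\Q_k=\psi(u_k)$. Draw $\x_1,\dots,\x_n$ independently from $\mu$. Given these, draw undirected edges independently with
\[
\mathbf A^{(k)}_{ij}\sim\mathrm{Bernoulli}(\rho\,\x_i^\top\Q_k\x_j),\qquad i<j .
\]
\end{definition}

\begin{remark}
Let $\mathbf X$ have rows $\x_i^\top$. Given $\mathbf X$, this is a COSIE model with subspace $\mathbf V=\mathbf X(\mathbf X^\top\mathbf X)^{-1/2}$. The scaled score matrices of \cite{source} are $\boldsymbol\Sigma_n^{1/2}\Q_k\boldsymbol\Sigma_n^{1/2}$, where $\boldsymbol\Sigma_n=\mathbf X^\top\mathbf X/n=\mathbf I+O_P(n^{-1/2})$. The difference from $\Q_k$ is negligible at all the rates below. The condition on null vectors says only that $d$ is not larger than necessary.
\end{remark}

\subsection{Tree densities and the indices of a model}

Let $H$ be a multigraph in which each edge $e$ is labeled by a symmetric matrix $\Q_e$. We write $|H|$ for its number of edges. Its \emph{density} is
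\[
\tau(H)=\E\prod_{e=\{i,j\}\in H}\x_i^\top\Q_e\x_j .
\]
For a rooted tree $T$, let $\varphi_T(\x)$ be the same expectation given that the root has position $\x$, and put $\m_T=\E[\x\,\varphi_T(\x)]$. The tree without edges has $\m_T=\bar\x:=\E\x$. If the edges at the root have labels $\Q_b$ and lead to subtrees $T_b$, then
\begin{equation}\label{eq:rec}
\varphi_T(\x)=\prod_b\x^\top\Q_b\m_{T_b}.
\end{equation}
A rooted tree is \emph{planted} if its root has degree one. In that case $\m_T=\Q_b\m_{T_b}$ and $\varphi_T(\x)=\x^\top\m_T$. Hence, for rooted trees $T$ and $T'$,
\begin{align}
\tau(T,T'\text{ with roots joined by an edge labeled }\Q)&=\m_T^\top\Q\,\m_{T'},\label{eq:join}\\
\tau(T,T'\text{ with roots identified})&=\m_T^\top\m_{T'}\quad\text{if $T'$ is planted}.\label{eq:glue}
\end{align}

\begin{definition}
Let $\cE_j$ be the span of the vectors $\m_T$ over rooted trees with at most $j$ edges and labels on the curve $\psi$. Let $r\ge1$ be the least $j$ with $\cE_j=\RR^d$, and let $\mathcal F$ be the span of $\bigcup_u\psi(u)\cE_{r-1}$. The \emph{metric index} is
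\[
\kappa=2r+1\ \text{ if }\mathcal F=\RR^d,\qquad \kappa=2r+2\ \text{ otherwise}.
\]
If no $\cE_j$ equals $\RR^d$, we put $r=\kappa=\infty$.
\end{definition}

\begin{definition}
Suppose $\kappa<\infty$. Let $\cN_j$ be the space of symmetric $\R$ such that $\mathbf a^\top\R\mathbf a'=0$ whenever $\mathbf a\in\cE_i$, $\mathbf a'\in\cE_{i'}$ and $i+i'\le j-1$. Let $\iota_0$ be the least $j$ for which $\cN_j$ contains no tangent $\psi'(u)$. The \emph{location index} $\iota$ is the least $j$ for which $\cN_j$ contains no tangent and no chord $\psi(u)-\psi(u')$ with $u\neq u'$.
\end{definition}

By \eqref{eq:join}, $\cN_j$ consists of the changes to one label that no tree with at most $j$ edges can detect. Since $\cN_0$ contains every symmetric matrix and $\cN_{2r+1}=\{0\}$, we have $1\le\iota_0\le\iota\le2r+1$. If $\iota_0=1$, the edge density $\bar\x^\top\psi(u)\bar\x$ is strictly monotone, so $\iota=1$. Therefore $\iota_0=\iota$ whenever $\iota\le2$.

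\subsection{Results from the literature}

We use the following four facts.

\emph{Janson's inequality} \cite{Janson,RW}. Let $X=\sum_aI_a$, where each $I_a$ is a product of some members of a family of independent Bernoulli variables. Let $\bar\Delta=\sum\E I_aI_b$ over ordered pairs with a common factor, including $a=b$. Then $\PP(X\le\E X-z)\le e^{-z^2/(2\bar\Delta)}$ for $z\ge0$.

\emph{Grothendieck's inequality}, in the form used for networks in \cite{GV}. If $\mathbf G$ is positive semidefinite with diagonal at most one, then $|\sum_{i,j}\mathbf W_{ij}\mathbf G_{ij}|\le8\max_{I,J}|\sum_{I\times J}\mathbf W_{ij}|$ for every real $\mathbf W$.

\emph{Approximate clustering} \cite{ANSW}. The Euclidean $k$-means cost can be minimized within an absolute constant factor in polynomial time.

\emph{Two-point testing} \cite[Lemma 2.6]{Tsy}. Total variation and Kullback--Leibler divergence satisfy $1-\mathrm{TV}\ge e^{-\mathrm{KL}}/2$.

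\section{Model and Methodology}\label{sec:model}

We observe $N+s+1$ layers from \textit{Definition \ref{def:model}}. Layer $0$ is the target, layers $1,\dots,s$ have responses, and the other $N$ are auxiliary. The positions $u_k$ are deterministic and unknown. The regressors are the arclengths $t_k=\int_0^{u_k}|\psi'|$. The numbers $s\ge2$, $B\ge2$ and $\sigma_y\ge0$ are fixed.

\begin{assumption}\label{as:D}
As $n\to\infty$, we have $N\to\infty$ and $D=Nn\rho\to0$.
\end{assumption}

The expected fraction of nodes that have an edge in some layer is then $O(D)$.

\begin{assumption}\label{as:design}
For a given sequence $\eta\to0$ with $\eta\ge4/N$, every interval in $[0,1]$ of length $\ell\ge\eta$ contains between $N\ell/B$ and $BN\ell$ auxiliary positions. The positions $u_1,\dots,u_s$ have range at least $1/B$.
\end{assumption}

Independent auxiliary positions with density in $[2/B,B/2]$ satisfy this with probability tending to one when $\eta$ is a large multiple of $(\log N)/N$.

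\begin{assumption}\label{as:y}
The responses $y_k\sim N(\alpha+\beta t_k,\sigma_y^2)$, $1\le k\le s$, are independent of each other and of the graphs, and $|\alpha|,|\beta|\le B$.
\end{assumption}

As in \cite{source}, the benchmark is the least squares prediction $\hat y$ at $t_0$ from the pairs $(t_k,y_k)$. Consistency at one known model would sidestep the task of learning the curve, so we ask for uniformity near a model.

Fix a model $(\mu^*,\psi^*)$, called the \emph{center}. From now on $r,\kappa,\iota,\iota_0$ are its indices. Let $\cU_\delta$ be the set of all choices of a model $(\mu,\psi)$, positions and coefficients that satisfy the assumptions, with $\|\psi-\psi^*\|_{C^\gamma}\le\delta$ and with a coupling of $\mu$ and $\mu^*$ under which $|\x-\x^*|\le\delta$. A predictor $\tilde y$ is \emph{locally uniformly consistent} if, for some $\delta>0$, $\tilde y-\hat y\to0$ in probability uniformly over $\cU_\delta$. For $\kappa<\infty$, put
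\begin{equation}\label{eq:rate}
\eps_n(j)=\Big(\frac{N}{nD^{j}}\Big)^{1/2}+(nD^{2r+1})^{-\gamma/(2\gamma+1)}+(nD^{\kappa})^{-1/2}+\eta^\gamma .
\end{equation}

Our algorithm uses the graphs only through weighted tree counts. Give each edge $e$ of a tree $T$ a vector $\omega_e$ of weights on the layers. For a block of nodes, define
\begin{equation}\label{eq:count}
\hat\tau(T)=\operatorname*{average}_{\phi}\ \prod_{e=\{i,j\}\in T}\ \frac1\rho\sum_k\omega_e(k)\mathbf A^{(k)}_{\phi(i)\phi(j)},
\end{equation}
where $\phi$ ranges over the injections of the vertices of $T$ into the block. This is unbiased for the density of $T$ with labels $\sum_k\omega_e(k)\Q_k$.

An edge is \emph{in layer $k$} if $\omega_e$ is the unit mass at $k$. Given a partition of the auxiliary layers into cells of sizes $Nw_a>0$, an edge has \emph{color $a$} if $\omega_e$ is $\sqrt{w_a}$ times the uniform distribution on cell $a$. Its label is then $\sqrt{w_a}\,\bar\Q_a$, where $\bar\Q_a$ is the mean of the $\Q_k$ in the cell. Trees are listed up to isomorphism before their edges are marked or colored. For a symmetric matrix, $[\,\cdot\,]^{-b}$ raises the $d$ largest eigenvalues to the power $-b$ and sets the others to zero.

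\begin{algo}[TreePredict]\label{alg}
The inputs are the graphs, the responses, $\rho,\eta,d,\gamma,r,\kappa,\iota$, and constants $C_0,q,C_1,\delta_1,C_2$. Split the nodes into three blocks of size $\lfloor n/3\rfloor$. Return $0$ if any step is undefined.
\begin{enumerate}
\item \emph{Cells (block 1).} For each tree $T$ with $1\le|T|\le\iota$, let $\hat\tau_T(k_1,\dots,k_{|T|})$ be its count with edges in the auxiliary layers $k_1,\dots,k_{|T|}$. Minimize $\sum_T\|\hat\tau_T-b_T\|^2$ over partitions into at most $q$ cells and arrays $b_T$ with entries in $[0,C_0]$ that are constant on products of cells. Here $\|\cdot\|^2$ is the mean of the squared entries.
\item \emph{Features (block 2).} For every layer $k$, let $\hat\zeta_k$ list the counts of all trees with at most $\iota$ edges, with one marked edge in layer $k$ and the others colored.
\item \emph{Coordinate.} Consider pairs $(f,g)$, where $f$ maps the feature space to $\RR$ and $g$ maps $\RR$ back, both with $C^\gamma$ norm at most $C_1$ and support in the ball of radius $C_1$. Over a fixed finite $\delta_1$-net of these pairs in the uniform norm, minimize $\sum_k|\hat\zeta_k-g(f(\hat\zeta_k))|^2$, summing over auxiliary layers. With the minimizing $f$, put $\hat z_k=f(\hat\zeta_k)$ for all $k$.
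\item \emph{Scores (block 3).} Let $\mathcal R$ be the set of colored rooted trees with at most $r$ edges, and $\mathcal P$ the set of colored planted trees with at most $\kappa-r-1$ edges. Form the matrices of counts $\hat{\mathbf K}$ on $\mathcal R\times\mathcal P$ and $\hat{\mathbf G}$ on $\mathcal P\times\mathcal P$ by identifying roots. Form $\hat\M_k$ on $\mathcal R\times\mathcal R$ by joining roots with an edge in layer $k$. Put
\[
\hat{\mathbf S}=\big[\hat{\mathbf K}[\hat{\mathbf G}]^{-1}\hat{\mathbf K}^\top\big]^{-1/2},\qquad \Y_k=\hat{\mathbf S}\hat\M_k\hat{\mathbf S}.
\]
\item \emph{Smoothing.} Let $h=C_2\eps_n(\iota)^{1/\gamma}$, and let $\hat J$ be the convex hull of $\hat z_0,\dots,\hat z_s$. For each knot $jh$, $j\in\mathbb Z$, within $h$ of $\hat J$, let $p_j$ be the least squares polynomial of degree $\gamma-1$ fitted to the auxiliary pairs $(\hat z_k,\Y_k)$ with $|\hat z_k-jh|\le3h$. Put $\hat\Y(z)=\sum_j(1-|z/h-j|)_+\,p_j(z)$.
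\item \emph{Prediction.} Put $\hat t_k=\int_{\hat z_0}^{\hat z_k}|\hat\Y'|$ for $0\le k\le s$. Return the least squares prediction $\tilde y$ at $\hat t_0$ from the pairs $(\hat t_k,y_k)$.
\end{enumerate}
\end{algo}

\begin{remark}
Given the cells, $\E\hat\zeta_k=\cL\Q_k$ for a linear map $\cL$. Let $\mathbf E$ and $\mathbf F$ have rows $\m_T^\top$ for $T\in\mathcal R$ and $T\in\mathcal P$. By \eqref{eq:join} and \eqref{eq:glue}, the count matrices in Step 4 have means $\mathbf K=\mathbf E\mathbf F^\top$, $\mathbf G=\mathbf F\mathbf F^\top$ and $\M_k=\mathbf E\Q_k\mathbf E^\top$. If $\mathbf E$ and $\mathbf F$ have rank $d$, then
\begin{equation}\label{eq:white}
\mathbf K[\mathbf G]^{-1}\mathbf K^\top=\mathbf E\mathbf E^\top,
\end{equation}
and $[\mathbf E\mathbf E^\top]^{-1/2}\mathbf E$ has orthonormal columns. So Step 4 estimates an isometric copy of the score matrices without estimating any latent position. A single $\Y_k$ may have diverging variance, which is why Step 5 pools layers.
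\end{remark}

\section{Theoretical results}\label{sec:theory}

\textit{Assumptions \ref{as:D}--\ref{as:y}} hold throughout. We first record that no estimate of the subspace correlates with the centered latent positions. For the true $\mathbf V$, the left side below is at least $d-1-o(1)$.

\begin{proposition}\label{prop:sub}
Every estimator $\hat{\mathbf V}\in\RR^{n\times d}$ with orthonormal columns satisfies
\[
n^{-1}\,\E|\hat{\mathbf V}^\top(\mathbf X-\mathbf 1\bar\x^\top)|^2=O(D+1/n).
\]
\end{proposition}

The next three propositions follow the steps of the algorithm. They assume that $\kappa<\infty$, that $\eps_n(\iota)\to0$, and that $\delta$ and the tuning constants are chosen suitably, independently of $n$. They hold uniformly over $\cU_\delta$. The first says that boundedly many cells retain all the information we need.

\begin{proposition}\label{prop:cells}
With probability tending to one, the $d$-th singular values of $\mathbf E$ and $\mathbf F$ are at least $c>0$, and $|\cL(\psi(u)-\psi(u'))|\ge c|u-u'|$ for all $u,u'$. If $\iota\le2$, cells with these properties can be found in polynomial time.
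\end{proposition}

The features therefore trace an embedded curve, and Step 3 finds a coordinate on it.

\begin{proposition}\label{prop:coord}
With probability tending to one, $z(u)=f(\cL\psi(u))$ satisfies $\|z\|_{C^\gamma}\le C$ and $|z'|\ge c$. Moreover $|\hat z_k-z(u_k)|\le C\Delta_k$, where $\Delta_k=|\hat\zeta_k-\cL\Q_k|$ has $\E\Delta_k^2\le CN/(nD^\iota)$.
\end{proposition}

This coordinate orders the layers but distorts distances. Steps 4--6 remove the distortion.

\begin{proposition}\label{prop:arc}
With one sign common to all $0\le k\le s$, $\hat t_k=\pm(t_k-t_0)+O_P(\eps_n(\iota))$.
\end{proposition}

This gives the upper bound.

\begin{theorem}\label{th:upper}
Suppose $\kappa<\infty$ and $\eps_n(\iota)\to0$. There are $\delta>0$ and tuning constants for which \textit{Algorithm \ref{alg}} satisfies
\[
\lim_{K\to\infty}\limsup_{n\to\infty}\ \sup_{\cU_\delta}\PP\big(|\tilde y-\hat y|>K\eps_n(\iota)\big)=0 .
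\]
If $\iota\le2$, the same bound is attained in time polynomial in $n$ and $N$.
\end{theorem}

The converse holds at every center and for every predictor, even one that is told the center.

\begin{theorem}\label{th:lower}
For every $\delta>0$ there is $c>0$ such that the following hold for all large $n$ and all predictors $\tilde y$.
\begin{enumerate}
\item[(a)] If $\kappa<\infty$, then $\sup_{\cU_\delta}\PP\big(|\tilde y-\hat y|\ge c\min\{1,\eps_n(\iota_0)\}\big)\ge c$.
\item[(b)] If $\kappa<\infty$, then $\sup_{\cU_\delta}\PP(|\tilde y-\hat y|\ge c)\ge c\exp\{-nD^\iota/(cN)\}$.
\item[(c)] If $\kappa=\infty$, then $\sup_{\cU_\delta}\PP(|\tilde y-\hat y|\ge c)\ge c$.
\end{enumerate}
\end{theorem}

The two theorems combine into our main conclusion.

\begin{corollary}\label{cor}
A locally uniformly consistent predictor exists if and only if
\[
\kappa<\infty,\qquad nD^\kappa\to\infty,\qquad nD^\iota/N\to\infty .
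\]
If these conditions hold and $\iota_0=\iota$, the local minimax rate is $\eps_n(\iota)$.
\end{corollary}

\section{Examples}\label{sec:ex}

\emph{Generic models.} Fix $\mu$. Positivity forces $\bar\x\ne0$, so $\R\mapsto\R\bar\x$ maps the symmetric matrices onto $\RR^d$. Hence the vectors $\psi(u)\bar\x$ span $\RR^d$ for an open dense set of curves. For these curves $r=1$, $\kappa=3$ and $\cN_2=\{\R:\R\bar\x=0\}$. Thus $\iota\le2$ exactly when $u\mapsto\psi(u)\bar\x$ is an embedding. For $d\ge3$ this is again an open dense condition, by Whitney's theorem \cite[Chapter 2]{Hirsch}.

If the edge density has no critical point, then $\iota=1$, and the optimal rate is
\[
(n^2\rho)^{-1/2}+(n^4N^3\rho^3)^{-\gamma/(2\gamma+1)}+\eta^\gamma .
\]
If $\iota=2$, the first term becomes $(n^3N\rho^2)^{-1/2}$. In both cases, for $N\le n^{1/3}$, consistency is possible exactly when the total number of edges, which is of order $nD$, is much larger than $n^{2/3}$.

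\emph{Two blocks.} Let $d=2$ and let $\mu$ have two atoms. Every function of the block is then linear in $\x$, and the expected degree is proportional to $\x^\top\psi(u)\bar\x$. If the ratio of the two blocks' expected degrees varies along the curve, then $\kappa=3$. If it is a constant other than one, then $r=1$ and $\mathcal F$ is a line, so $\kappa=4$. If it is identically one, every $\varphi_T$ is constant and $\kappa=\infty$. The balanced blockmodels simulated in \cite{source} are of this last kind.

\emph{All indices occur.} Fix $r\ge1$, and let $\bb_0,\dots,\bb_r$ be the standard basis of $\RR^{r+1}$. Let $\x=(1,\xi_1,\dots,\xi_r)$ with independent uniform signs $\xi_i$. Put
\[
\mathbf J=\bb_0\bb_0^\top+\frac1{4r}\sum_{i<r}(\bb_i\bb_{i+1}^\top+\bb_{i+1}\bb_i^\top),\qquad\psi(u)=\mathbf J+u\R,
\]
with $\R$ tridiagonal. Then $\x^\top\mathbf J\x'\ge1/2$. Also $\mathbf J$ is invertible: its determinant is a combination, with nonzero coefficients, of the adjacency determinants of the paths on $r$ and $r+1$ vertices, and exactly one of these is nonzero.

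By \eqref{eq:rec} and induction, $\varphi_T$ depends only on $\xi_1,\dots,\xi_j$ when $|T|\le j$. Paths give the vectors $\mathbf J^i\bb_0$. Hence $\cE_j=\mathrm{span}(\bb_0,\dots,\bb_j)$ for $j\le r$. The choice $\R=\bb_0\bb_0^\top$ gives $\kappa=2r+1$. The choice $\R=\mathbf J$ gives $\dim\mathcal F=r$ and $\kappa=2r+2$. The choice $\R=(\bb_i\bb_j^\top+\bb_j\bb_i^\top)/8$ with $|i-j|\le1$ gives $\iota_0=\iota=i+j+1$. So every $\kappa\ge3$ and every $\iota\ge1$ occurs.

\section{Discussion}\label{sec:disc}

The geometry of a population of networks can be learned from far fewer edges than its common subspace. When the total degree vanishes, \textit{Corollary \ref{cor}} decides at every model whether the unlabeled networks can replace the true regressors.

Several questions remain. When $\iota_0<\iota$, the threshold is exact, but the first terms of our upper and lower rates differ. For $\iota\ge3$, Step 1 is an exhaustive search, and we do not know whether there is a computational gap like that of \cite{LZZ}. For $\kappa=\infty$, we show that $D$ cannot vanish but do not find the critical degree. The algorithm takes the indices as inputs, and we have not studied its performance at practical sample sizes. Manifolds of higher dimension are not treated.

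\begin{thebibliography}{99}\small
\bibitem{ABL} E. Aamari, C. Berenfeld, C. Levrard. Optimal reach estimation and metric learning. arXiv:2207.06074.
\bibitem{source} A. Acharyya, J. Arroyo Reli\'on, M. Clayton, M. Zlatic, Y. Park, C. E. Priebe. Consistent response prediction for multilayer networks on unknown manifolds. arXiv:2405.03225.
\bibitem{TS} A. Acharyya, F. Sanna Passino, M. W. Trosset, C. E. Priebe. Convergence guarantees for response prediction for latent structure network time series. arXiv:2501.08456.
\bibitem{ANSW} S. Ahmadian, A. Norouzi-Fard, O. Svensson, J. Ward. Better guarantees for $k$-means and Euclidean $k$-median by primal-dual algorithms. \emph{SIAM J. Comput.} 49 (2020).
\bibitem{AC} E. Arias-Castro, P. A. Chau. Minimax estimation of distances on a surface and minimax manifold learning in the isometric-to-convex setting. arXiv:2011.12478.
\bibitem{Arroyo} J. Arroyo, A. Athreya, J. Cape, G. Chen, C. E. Priebe, J. T. Vogelstein. Inference for multiple heterogeneous networks with a common invariant subspace. \emph{J. Mach. Learn. Res.} 22 (2021).
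\bibitem{BCL} P. J. Bickel, A. Chen, E. Levina. The method of moments and degree distributions for network models. \emph{Ann. Statist.} 39 (2011).
\bibitem{GV} O. Gu\'edon, R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. \emph{Probab. Theory Related Fields} 165 (2016).
\bibitem{GBO} L. M. Gunderson, G. Bravo-Hermsdorff, P. Orbanz. The graph pencil method: mapping subgraph densities to stochastic block models. arXiv:2402.00188.
\bibitem{Hirsch} M. W. Hirsch. \emph{Differential Topology}. Springer, 1976.
\bibitem{HK} B. L. Ho, R. E. Kalman. Effective construction of linear state-variable models from input/output functions. \emph{Regelungstechnik} 14 (1966).
\bibitem{HLL} P. W. Holland, K. B. Laskey, S. Leinhardt. Stochastic blockmodels: first steps. \emph{Social Networks} 5 (1983).
\bibitem{Janson} S. Janson. Poisson approximation for large deviations. \emph{Random Structures Algorithms} 1 (1990).
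\bibitem{KV} W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. \emph{NeurIPS}, 2018.
\bibitem{LL} J. Lei, K. Z. Lin. Bias-adjusted spectral clustering in multi-layer stochastic block models. \emph{J. Amer. Statist. Assoc.} 118 (2023).
\bibitem{LZZ} J. Lei, A. R. Zhang, Z. Zhu. Computational and statistical thresholds in multi-layer stochastic block models. arXiv:2311.07773.
\bibitem{RW} O. Riordan, L. Warnke. The Janson inequalities for general up-sets. \emph{Random Structures Algorithms} 46 (2015).
\bibitem{SGY} W. Su, X. Guo, Y. Yang. Limit results for estimation of connectivity matrix in multi-layer stochastic block models. arXiv:2406.11152.
\bibitem{TP} M. W. Trosset, C. E. Priebe. Learning submanifolds for subsequent inference on random dot product graphs, Part 1: Theory. arXiv:2609.19357.
\bibitem{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
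\bibitem{YS} S. J. Young, E. R. Scheinerman. Random dot product graph models for social networks. \emph{Algorithms and Models for the Web-Graph}, 2007.
\end{thebibliography}

\section{Appendix}

\subsection{Notations}

Positive constants $c,C$ may change between occurrences. They may depend on the center, on $\gamma,s,B,\sigma_y$, and on constants already chosen. For the upper bound the order of choice is $\delta,C_0,q,C_1,\delta_1,C_2$. Stochastic orders are uniform over $\cU_\delta$. We take $\delta$ small enough that $c\le\x^\top\psi(u)\x'\le C$ and $|\psi'|\ge c$ throughout $\cU_\delta$. We abbreviate
\[
\sigma^2=N/(nD^\iota),\qquad M=nD^{2r+1},\qquad\eps=\eps_n(\iota).
\]
A \emph{slot} $e=(\{i,j\},k)$ is a pair of nodes together with a layer, and $A_e=\mathbf A^{(k)}_{ij}$. A set $H$ of slots is a multigraph with labels $\Q_k$ and vertex set $V(H)$. Connected sets are nonempty, and trees have no parallel edges.

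\subsection{Proofs}

\begin{lemma}\label{lem:var}
Suppose the weights in \eqref{eq:count} are deterministic, with $\|\omega_e\|_1\le C$ and $\|\omega_e\|_2^2\le C/b_e$, where $0<b_e\le N$. Then
\[
\operatorname{Var}\hat\tau(T)\le Cn^{-1}\prod_{e\in T}(n\rho b_e)^{-1}.
\]
For a colored edge one may take $b_e=N$.
\end{lemma}

\begin{proof}
Terms of \eqref{eq:count} whose injections have disjoint images are independent. Suppose two images meet and the two copies of $T$ share $j\ge0$ node pairs. The shared pairs form a forest, so the images share at least $j+1$ nodes. Such pairs of injections make up a fraction $O(n^{-j-1})$ of all pairs.

Condition on the latent positions and take the expected product of the two terms. An unshared node pair contributes a bounded factor. A pair used by edge $e$ in one copy and by $e'$ in the other contributes at most
\[
C\big(1+\|\omega_e\|_2\|\omega_{e'}\|_2/\rho\big)\le C(\rho b_e)^{-1/2}(\rho b_{e'})^{-1/2}.
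\]
So each of the boundedly many overlap patterns contributes at most $Cn^{-1}\prod(n\rho b_e)^{-1/2}(n\rho b_{e'})^{-1/2}$ to the variance, the product being over shared pairs. Since $n\rho b_e\le D\le1$, extending the product to all edges of both copies only increases it. Finally, a colored edge has $\|\omega_e\|_2^2=1/N$.
\end{proof}

\begin{lemma}\label{lem:box}
Let $1\le|T|=\ell\le\iota$ and $\tau_T=\E\hat\tau_T$. Call a product of $\ell$ sets of auxiliary layers a box. Then
\[
\max_{\text{boxes }I}\Big|N^{-\ell}\sum_{\mathbf k\in I}\big(\hat\tau_T(\mathbf k)-\tau_T(\mathbf k)\big)\Big|=O_P(\sigma).
\]
\end{lemma}

\begin{proof}
Condition on the latent positions. Let $X_I$ count the pairs $(\phi,\mathbf k)$ with $\mathbf k\in I$ whose $\ell$ slots are all occupied. Then $N^{-\ell}\sum_I\hat\tau_T$ equals $X_I$ divided by a number of order $nD^\ell$. A given pair shares exactly $j\ge1$ slots with at most $C(nN)^{\ell-j}$ pairs. Hence
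\[
\bar\Delta\le CnD^\ell\sum_{j=1}^{\ell}D^{\ell-j}\le CnD^\ell.
\]
There are at most $2^{\ell N}$ boxes. By Janson's inequality, with probability tending to one, every box satisfies $X_I-\E X_I\ge-C(NnD^\ell)^{1/2}$.

The full box has variance at most $CnD^\ell$, and the complement of any box is a disjoint union of fewer than $2^\ell$ boxes. Subtraction gives an upper bound of the same order for all $I$. After normalization, the deviations are $O_P((N/(nD^\ell))^{1/2})=O_P(\sigma)$.

The normalized conditional mean is a multilinear form in the bounded matrices $N^{-1}\sum_{k\in I_e}\Q_k$, where the $I_e$ are the sides of $I$. Its finitely many coefficients are bounded $U$-statistics of the $\x_i$, so they are within $O_P(n^{-1/2})=O_P(\sigma)$ of their expectations.
\end{proof}

For a law $\nu$ on symmetric matrices, let $\E_\nu$ average over independent edge labels drawn from $\nu$. Define
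\begin{gather*}
\Gamma_\nu(\R)=\sum_{|T|\le\iota}\sum_{e\in T}\E_\nu\big[\tau(T\text{ with the label of $e$ replaced by }\R)^2\big],\\
\Phi_\nu=\sum_{T\text{ rooted},\ |T|\le r}\E_\nu[\m_T\m_T^\top],\qquad
\Psi_\nu=\sum_{T\text{ planted},\ |T|\le\kappa-r-1}\E_\nu[\m_T\m_T^\top].
\end{gather*}
By multilinearity, their coefficients are polynomials in the moments of $\mu$ and the second moments of $\nu$. Let $\nu_N$ be the empirical law of the auxiliary $\Q_k$.

\begin{lemma}\label{lem:good}
There are $c,\delta>0$ such that, for large $n$ and throughout $\cU_\delta$, every $\nu$ whose second moments are within $\delta$ of those of $\nu_N$ satisfies
\[
\Gamma_\nu(\psi(u)-\psi(u'))\ge c(u-u')^2,\qquad\Phi_\nu\succeq c\mathbf I,\qquad\Psi_\nu\succeq c\mathbf I .
\]
\end{lemma}

\begin{proof}
First take the center, and let $\nu_0$ be the law of $\psi^*(u)$ for uniform $u$. By \eqref{eq:join} and continuity, $\Gamma_{\nu_0}$ vanishes exactly on $\cN_\iota$. The difference quotients and derivatives of $\psi^*$ form a compact set disjoint from $\cN_\iota$, so $\Gamma_{\nu_0}\ge c$ on that set.

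The range of $\Phi_{\nu_0}$ is $\cE_r=\RR^d$. If $\kappa=2r+1$, the range of $\Psi_{\nu_0}$ is $\mathcal F=\RR^d$. If $\kappa=2r+2$, it is the span of the ranges of the $\psi^*(u)$, which is $\RR^d$ because there is no common null vector.

By \textit{Assumption \ref{as:design}}, the average of a nonnegative Lipschitz function over tuples of auxiliary positions is at least $c$ times its integral, less $O(\eta)$. So the bounds pass from $\nu_0$ to $\nu_N$. Moving the model or the second moments by $\delta$ changes all coefficients and difference quotients by $O(\delta)$.
\end{proof}

\begin{lemma}\label{lem:len}
Let $g$ be a $C^2$ curve with $|g'|\ge c$ and unit tangent $U$, and let $e$ be Lipschitz. Then
\[
\int_a^b\big(|g'+e'|-|g'|\big)=\langle U,e\rangle\Big|_a^b-\int_a^b\langle U',e\rangle+O\Big(\int_a^b|e'|^2\Big).
\]
\end{lemma}

\begin{proof}
Use $0\le|g'+e'|-|g'|-\langle U,e'\rangle\le|e'|^2/(2|g'|)$ and integrate by parts.
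\end{proof}

The next lemma is the basis of the lower bounds. It says that the whole data set carries no more information than the smallest trees whose densities change.

\begin{lemma}\label{lem:info}
Let the law of $\x$ and the matrices $\Q_k$ depend on $\theta\in[0,1]$, with $c\le\x^\top\Q_k\x'\le C$. The normalization $\E\x\x^\top=\mathbf I$ is not required. Let $P_\theta$ be the law of the graphs. Suppose each connected $H$ has a continuously differentiable density with $|\partial_\theta\tau(H)|\le aC^{|H|}$. Suppose this derivative vanishes if $H$ is a tree with fewer than $j$ edges, and also if $H$ uses none of $N_1$ specified layers. Put $W=(N_1/N)(nD^j+D^2)$, with $D^\infty=0$. For large $n$,
\[
\mathrm{TV}(P_0,P_1)\le Ca\sqrt W,\qquad\mathrm{KL}(P_0\|P_1)\le CaW .
\]
\end{lemma}

\begin{proof}
\emph{Counting.} Give a set $H$ the weight $z^{|H|}$, where $z$ is any fixed multiple of $\rho$. There are at most $\binom nv v^{v-2}(2N)^{v-1}\le(3n)^v(2N)^{v-1}$ trees of slots with $v$ vertices. Their total weight is at most $n(CD)^{v-1}$.

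Any other connected set on $v$ vertices is a spanning tree plus at least one of at most $v^2N$ further slots. The further slots contribute a factor at most $v^2Nz(1+z)^{v^2N}\le Cv^2(D/n)\exp(CDv)$. So these sets have total weight at most $(CD)^v$.

By symmetry among layers, requiring $H$ to use a specified layer inserts a factor at most $|H|N_1/N$, and $|H|\le2^{|H|}$ can be absorbed into $z$. Summing over $v\ge2$ gives
\begin{equation}\label{eq:sum}
\sum_{H\in\mathcal H}z^{|H|}\le CW,
\end{equation}
where $\mathcal H$ is the family of connected sets whose derivative is not assumed to vanish. By symmetry among nodes, the connected sets containing a given node have total weight $O(D)$, which is at most one for large $n$.

\emph{A formula for the score.} Let $p_e$ be the probability of slot $e$ given $\mathbf X$. For connected $H$, put
\[
Z_H=\prod_{e\in H}\frac{A_e-p_e}{p_e(1-p_e)}\prod_{\substack{e\notin H\\ e\text{ meets }V(H)}}\frac{1-A_e}{1-p_e},\qquad
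Z=\sum_{H\in\mathcal H}\rho^{|H|}\,\partial_\theta\tau(H)\,Z_H .
\]
Let $A_S=\prod_{e\in S}A_e$. By conditional independence, $\E[A_SZ_H\mid\mathbf X]$ vanishes unless $H\subseteq S$ and no slot of $S\setminus H$ meets $V(H)$. In that case $H$ is a component of $S$, and the conditional expectation is $\prod_{e\in S\setminus H}p_e$. Densities multiply over components, so
\[
\E[A_SZ]=\rho^{|S|}\sum_{H\text{ a component of }S}\partial_\theta\tau(H)\,\tau(S\setminus H)=\partial_\theta\E A_S .
\]
The $A_S$ span all functions of the graphs. Hence $\partial_\theta\log P_\theta(A)=\E[Z\mid A]$.

\emph{Total variation.} If $V(H)$ and $V(H')$ are disjoint, a slot of $H$ contributes a centered factor to $Z_HZ_{H'}$, so $\E[Z_HZ_{H'}\mid\mathbf X]=0$. Otherwise, a slot of $H\cap H'$ contributes at most $C/\rho$, and any other slot of $H\cup H'$ contributes at most $2$ in absolute value. The remaining slots together contribute at most $(1-C\rho)^{-2nN|V(H)|}\le C^{|H|}$. Therefore
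\[
\E Z^2\le a^2\sum_{H\in\mathcal H}(C\rho)^{|H|}\sum_{H'}C^{|H'\cap H|}(C\rho)^{|H'\setminus H|},
\]
where $H'$ ranges over connected sets that meet $V(H)$. The components of $H'\setminus H$ are vertex-disjoint, and each contains a node of $V(H)$. By the bound for sets containing a given node, the inner sum is at most $(1+C)^{|H|}2^{|V(H)|}$. Now \eqref{eq:sum} gives $\E Z^2\le Ca^2W$. This bounds the Fisher information, and $\mathrm{TV}\le\frac12\int_0^1\E|Z|\,d\theta\le Ca\sqrt W$.

\emph{Divergence.} Identify $A$ with its set of occupied slots. For all latent positions and all $\theta$, $|Z_H|\le C^{|H|}\rho^{-|H\cap A|}$. Integrating the score over $\theta$ gives
\[
\Big|\log\frac{P_0(A)}{P_1(A)}\Big|\le a\sum_{H\in\mathcal H}(C\rho)^{|H|}\rho^{-|H\cap A|}.
\]
Under $P_0$ we have $\E\rho^{-|H\cap A|}\le(1+C)^{|H|}$. Apply \eqref{eq:sum} once more.
\end{proof}

The last lemma exhibits changes of the model that small trees cannot detect. Let $\mathcal Q$ be the span of the matrices $\psi^*(u)$. By multilinearity, allowing labels in $\mathcal Q$ does not enlarge the spaces $\cE_j$ or $\mathcal F$.

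\begin{lemma}\label{lem:inv}
Let $\x\sim\mu^*$, let $\bv\perp\cE_{r-1}$ be a unit vector, and put $\mathcal S=\mathcal Q+\RR\bv\bv^\top$.
\begin{enumerate}
\item[(i)] For a tree with at most $2r$ edges and labels in $\mathcal Q$, adding multiples of $\bv\bv^\top$ to the labels does not change the density. If $r=\infty$ and $\bv$ is orthogonal to every $\cE_j$, this holds for all trees.
\item[(ii)] Let $r<\infty$, let $\bw\perp\mathcal F$, and let $\xi$ be an independent uniform sign. For a tree with at most $2r+1$ edges and labels in $\mathcal S$, replacing the law of $\x$ by that of $\x+b\xi\bw$ does not change the density.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Induction on \eqref{eq:rec} shows that $\varphi_T$ and $\m_T$ are unchanged for rooted trees with at most $r$ edges, because $\bv^\top\m_{T_b}=0$ when $|T_b|\le r-1$. Root a tree with at most $2r$ edges at a centroid, that is, a vertex whose removal leaves components with at most half of the vertices. It becomes a union of planted trees with at most $r$ edges each. Its density is the mean of the product of their functions $\varphi$, and so is unchanged.

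(ii) By the proof of (i), every vector $\Q_b\m_{T_b}$ in \eqref{eq:rec} with $|T_b|\le r-1$ lies in $\mathcal F$. Its inner product with $\x+b\xi\bw$ does not involve $\xi$. Since $\E\xi=0$, induction shows that $\m_T$ is unchanged for $|T|\le r$.

Root a tree with at most $2r+1$ edges at a centroid. Each planted branch has at most $r+1$ edges, so all vectors $\Q_b\m_{T_b}$ at the root are unchanged. At most one branch has $r+1$ edges, so at most one factor of \eqref{eq:rec} involves the sign at the root. Averaging over that sign removes it.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:sub}}]
Let $I$ be the set of nodes isolated in all layers, and let $n_1=n-|I|$, so that $\E n_1\le CnD$. Put $\x_i^\circ=\x_i-\bar\x$. Split a column of $\hat{\mathbf V}$ into three orthogonal parts: one supported off $I$, one constant on $I$ and zero elsewhere, and one supported on $I$ with sum zero. For each part $(a_i)$ we bound $|\sum_ia_i\x_i^\circ|^2$.

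The first part gives at most $Cn_1$. The second gives at most $|\sum_I\x_i^\circ|^2/|I|$. This is at most $C|\sum_{i\le n}\x_i^\circ|^2/n+Cn_1$ if $|I|\ge n/2$, and at most $Cn_1$ otherwise. Given the data, the $\x_i$ with $i\in I$ are exchangeable. So the third part has conditional expectation $\frac12\sum_ia_i^2$ times that of $|\x_j-\x_{j'}|^2$ for distinct $j,j'\in I$, which is bounded. The total expectation is $O(nD+1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:cells}}]
Let $C_0$ bound all entries of the arrays $\tau_T$. Cutting $[0,1]$ into $q$ equal intervals gives feasible arrays $b_T^*$ with $\|b_T^*-\tau_T\|^2\le C/q^2$. For the minimizers $b_T$,
\[
\sum_T\|b_T-\tau_T\|^2\le\sum_T\big(\|b_T^*-\tau_T\|^2+2\langle\hat\tau_T-\tau_T,b_T-b_T^*\rangle\big)\le C/q^2+o_P(1).
\]
The last step uses \textit{Lemma \ref{lem:box}}, since each of $b_T$ and $b_T^*$ is a bounded combination of at most $q^\iota$ indicators of boxes.

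Averaging $\tau_T$ over cells in one coordinate is an orthogonal projection onto a space that contains $b_T$. So its residual has norm at most $\|b_T-\tau_T\|$. Let $a(k)$ be the cell of layer $k$. Summing over trees and coordinates gives
\begin{equation}\label{eq:within}
N^{-1}\sum_k\Gamma_{\nu_N}(\Q_k-\bar\Q_{a(k)})\le C/q^2+o_P(1).
\end{equation}
For any quadratic form, the mean of its values at $\Q_k-\bar\Q_a$ over a cell is half the mean of its values at $\Q_k-\Q_{k'}$ over pairs in the cell. \textit{Lemma \ref{lem:good}} gives $|\Q_k-\Q_{k'}|^2\le C\,\Gamma_{\nu_N}(\Q_k-\Q_{k'})$. Hence \eqref{eq:within} also holds with $|\cdot|^2$ in place of $\Gamma_{\nu_N}$.

It follows that the second moments of $\bar\nu=\sum_aw_a\delta_{\bar\Q_a}$ are within $C/q^2+o_P(1)$ of those of $\nu_N$. For a large fixed $q$, \textit{Lemma \ref{lem:good}} applies to $\bar\nu$ with probability tending to one. This proves the first claim, because
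\[
|\cL\R|^2=\Gamma_{\bar\nu}(\R),\qquad\mathbf E^\top\mathbf E=\Phi_{\bar\nu},\qquad\mathbf F^\top\mathbf F=\Psi_{\bar\nu}.
\]

Now let $\iota=2$. The arrays are $\tau_1(k)=\bar\x^\top\Q_k\bar\x$ and $\tau_2(k,k')=\langle\Q_k\bar\x,\Q_{k'}\bar\x\rangle$. \textit{Lemma \ref{lem:var}} gives $\|\hat\tau_1-\tau_1\|=o_P(1)$. Project $\hat\tau_2$ onto the convex set of positive semidefinite matrices with diagonal at most $C_0$, which contains $\tau_2$. The projection $\check\tau_2$ can be computed to accuracy $1/n$ in polynomial time. By Grothendieck's inequality and \textit{Lemma \ref{lem:box}},
\[
\|\check\tau_2-\tau_2\|^2\le2\langle\hat\tau_2-\tau_2,\check\tau_2-\tau_2\rangle=O_P(\sigma).
\]
Apply approximate $q$-means to the vectors $(\hat\tau_1(k),N^{-1/2}\check\tau_2(k,\cdot))$. They are within $o_P(1)$, in mean square, of their noiseless versions. The squared distances between the latter are within a factor two of $\Gamma_{\nu_N}(\Q_k-\Q_{k'})$. The partition into intervals has mean cost at most $C/q^2+o_P(1)$. So the output satisfies \eqref{eq:within}, which is all that was used above. For $\iota=1$, omit $\check\tau_2$.
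\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:coord}}]
The graphs on the three blocks are independent. Condition on block 1. The number of features is bounded, so \textit{Lemma \ref{lem:var}}, with $b_e=1$ on the marked edge, gives $\E\Delta_k^2\le C\sigma^2$. The bound on $\hat z_k-z(u_k)$ holds because $f$ is Lipschitz. Now work on the event of \textit{Proposition \ref{prop:cells}}.

The curve $\zeta=\cL\psi$ has bounded $C^\gamma$ norm and satisfies $|\zeta(u)-\zeta(u')|\ge c|u-u'|$. We claim that it has a left inverse of bounded $C^\gamma$ norm. For each $u_*$, the function $u\mapsto\langle\zeta(u),\zeta'(u_*)\rangle$ has derivative bounded below on an interval of fixed length about $u_*$. Extend its inverse to $\RR$ and compose with $\langle\cdot,\zeta'(u_*)\rangle$. This gives a left inverse on a ball of fixed radius about $\zeta(u_*)$, since a small enough ball meets no other part of the curve. A partition of unity on boundedly many such balls proves the claim. Thus, for large $C_1$, some admissible pair satisfies $g\circ f\circ\zeta=\zeta$.

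Compare the minimizer $(f,g)$ with the member of the net nearest to this pair. It follows that $e=\zeta-g\circ f\circ\zeta$ has root mean square at most $C\delta_1+O_P(\sigma)$ over the auxiliary positions. Also $\|e\|_{C^2}\le C$, with $C$ independent of $\delta_1$. If $|e'|\ge c/2$ at some point, then $|e|$ exceeds a fixed constant on an interval of fixed length. For small $\delta_1$, \textit{Assumption \ref{as:design}} rules this out with probability tending to one. Then $|g'(z(u))|\,|z'(u)|\ge|\zeta'(u)|-c/2\ge c/2$, so $|z'|$ is bounded below. The bound on $\|z\|_{C^\gamma}$ follows from the chain rule.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:arc}}]
Work on the events of the two preceding propositions. For $C_2\ge1$ and large $n$, the definitions of $\eps$ and $h$ give
\begin{equation}\label{eq:h}
\sigma\le\eps\le h^2,\qquad h\ge C_2\eta,\qquad h^\gamma\le C\eps,\qquad(Mh)^{-1/2}\le\eps .
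\end{equation}

\emph{Whitening.} The trees in $\hat{\mathbf K}$ and $\hat{\mathbf G}$ have at most $\kappa$ edges. By \textit{Lemma \ref{lem:var}}, both matrices have error $O_P((nD^\kappa)^{-1/2})$. They have bounded size, and the nonzero eigenvalues of $\mathbf G$ and $\mathbf E\mathbf E^\top$ lie in $[c,C]$. The maps $[\,\cdot\,]^{-b}$ are Lipschitz near such matrices. By \eqref{eq:white}, $\hat{\mathbf S}$ is bounded with probability tending to one, and $\mathbf O=\hat{\mathbf S}\mathbf E$ satisfies $\mathbf O^\top\mathbf O=\mathbf I+O_P(\eps)$.

Define a curve $\Y$ on $J=z([0,1])$ by $\Y(z(u))=\mathbf O\psi(u)\mathbf O^\top$, and extend it to $\RR$ with bounded $C^\gamma$ norm. Its arclengths on $J$ equal those of $\psi$ up to a factor $1+O_P(\eps)$, and its speed is bounded below near $J$. Moreover
\begin{equation}\label{eq:Yk}
\Y_k=\Y(\hat z_k)+\hat{\mathbf S}(\hat\M_k-\M_k)\hat{\mathbf S}+O(\Delta_k).
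\end{equation}

\emph{Windows.} Let $W_j=[jh-3h,jh+3h]$. There are $O(1/h)$ knots. With probability tending to one, $\hat J$ lies within $h$ of $J$, so each $W_j\cap J$ contains an interval of length $h$. For any fixed $c'>0$, the number of auxiliary layers with $\Delta_k>c'h$ is $O_P(N\sigma^2/h^2)=o_P(Nh)$.

Take $C_2$ large. By \textit{Assumption \ref{as:design}}, with probability tending to one, every window contains $O(Nh)$ of the $\hat z_k$. It also contains $\gamma$ intervals, at mutual distance at least $ch$, that each hold at least $cNh$ of them. In the basis $((z-jh)/h)^i$, $0\le i<\gamma$, the Gram matrix of the fit is therefore at least $cNh\,\mathbf I$. So the coefficients of $p_j$ are sums $\sum_k\omega_{ji}(k)\Y_k$ with $O(Nh)$ nonzero weights, each of size $O(1/(Nh))$. The weights depend only on blocks 1 and 2.

\emph{Local errors.} The fit reproduces the Taylor polynomial of $\Y$ of degree $\gamma-1$. By \eqref{eq:Yk},
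\[
\sup_{W_j}\big(|p_j-\Y|+h|p_j'-\Y'|\big)\le C(h^\gamma+a_j+b_j),
\]
where
\[
a_j=\sum_{i<\gamma}\Big|\sum_k\omega_{ji}(k)(\hat\M_k-\M_k)\Big|,\qquad b_j=\frac1{Nh}\sum_{k:\ \hat z_k\in W_j}\Delta_k .
\]
Given blocks 1 and 2, apply \textit{Lemma \ref{lem:var}} with $b_e=Nh$ on the joining edge. The trees have at most $2r+1$ edges, so $\E a_j^2\le C/(Mh)\le C\eps^2$. By Cauchy--Schwarz, $h\sum_jb_j^2\le CN^{-1}\sum_k\Delta_k^2=O_P(\sigma^2)$.

We also need pointwise bounds at the knots within $h$ of $\hat z_i$, for $i\le s$. These knots are determined by blocks 1 and 2, so $a_j=O_P(\eps)$ there. With probability tending to one $\Delta_i\le h$, and then each term of $b_j$ with $\Delta_k\le h$ has $|u_k-u_i|\le Ch$. This inequality defines a deterministic set of $O(Nh)$ layers, so those terms total $O_P(\sigma)$. The other terms total at most $(Nh^2)^{-1}\sum_k\Delta_k^2=O_P(\sigma^2/h^2)$, which is $O_P(\sigma)$ by \eqref{eq:h}.

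\emph{Length.} The hat functions in Step 5 sum to one on $\hat J$ and have slopes at most $1/h$. So $e=\hat\Y-\Y$ satisfies
\[
\int_{\hat J}|e|^2=O_P(\eps^2),\qquad\int_{\hat J}|e'|^2=O_P(\eps^2/h^2)=O_P(\eps),\qquad\max_{i\le s}|e(\hat z_i)|=O_P(\eps).
\]
\textit{Lemma \ref{lem:len}} gives $\hat t_k=\int_{\hat z_0}^{\hat z_k}|\Y'|+O_P(\eps)$. Moving the endpoints to $z(u_0)$ and $z(u_k)$ costs $O_P(\sigma)$. The claim follows, with the sign of $z'$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:upper}}]
The least squares prediction is unchanged when all regressors are translated or reflected. The regressors $t_1,\dots,t_s$ are bounded and have range at least $c$. Near such a configuration, the prediction is Lipschitz in $(t_0,\dots,t_s)$ with constant $C\max_k|y_k|=O_P(1)$. Now apply \textit{Proposition \ref{prop:arc}}.

Steps 2--6 use trees of bounded size, a net of bounded size, and one-dimensional integrals needed only to accuracy $1/n$. They take polynomial time. For $\iota\le2$, \textit{Proposition \ref{prop:cells}} supplies the cells in polynomial time.
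\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:lower}}]
We may assume that $\delta$ is small. The conditions of \textit{Definition \ref{def:model}} survive small perturbations of the curve.

\emph{Reduction to two points.} We compare two members of $\cU_\delta$. In both, $u_1=0$, $u_2=\dots=u_s=1$, $\alpha=0$ and $\beta=\beta_0/L$, where $L$ is the length of the curve and $\beta_0>0$ is small and fixed. The responses then have the same law in both, and
\[
\hat y=y_1+(\bar y-y_1)\,t_0/L,
\]
where $\bar y$ is the mean of $y_2,\dots,y_s$. The event $\bar y-y_1\ge\beta_0$ has probability at least $1/2$ and is independent of the graphs. Suppose the two values of $t_0/L$ differ by $\Lambda$. Then, for any predictor, the two probabilities of $|\tilde y-\hat y|\ge\beta_0\Lambda/2$ sum to at least $(1-\mathrm{TV})/2$, where TV compares the two laws of the graphs. For (a), it therefore suffices to find, for each term of $\eps_n(\iota_0)$, a pair with $\mathrm{TV}\le1/2$ and $\Lambda\ge c\min\{1,\text{that term}\}$. Unless stated otherwise, the auxiliary positions are $1/N,2/N,\dots,1$, and $\mu=\mu^*$.

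\emph{The first term, and part (b).} Choose $u$ with $\psi^{*\prime}(u)\in\cN_{\iota_0-1}$, and $u'\in[0,1]$ with $|u'-u|=a$ small. Put
\[
\psi(v)=\psi^*(v)+(v-u)\Big(\psi^{*\prime}(u)-\frac{\psi^*(u')-\psi^*(u)}{u'-u}\Big).
\]
This curve lies in $\mathcal Q$, is within $O(a)$ of $\psi^*$ in $C^\gamma$, and has $\psi(u')-\psi(u)\in\cN_{\iota_0-1}$. Use it in both members, with the target at $u$ in one and at $u'$ in the other. Then $\Lambda\ge ca$.

Interpolate $\Q_0$ linearly. By \eqref{eq:join} and the product rule, the densities of trees with fewer than $\iota_0$ edges have derivative zero. \textit{Lemma \ref{lem:info}} with $N_1=1$ gives $\mathrm{TV}\le Ca(nD^{\iota_0}/N+1)^{1/2}$. Take $a=c\min\{1,(N/(nD^{\iota_0}))^{1/2}\}$.

For (b), the space $\cN_{\iota-1}$ contains a chord or a tangent of $\psi^*$. In the second case, the same construction with a small fixed $a$ produces a chord. Place the target at the two ends of the chord. Then $\Lambda\ge c$, and \textit{Lemma \ref{lem:info}} gives $\mathrm{KL}\le C(nD^\iota/N+1)$. Part (b) follows from $1-\mathrm{TV}\ge e^{-\mathrm{KL}}/2$.

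\emph{The fourth term.} After a small fixed perturbation, we may assume that the unit tangent $U$ of the curve is not constant on $(0,1/2)$. Choose a symmetric $\R$ and a nonzero smooth $\chi\ge0$, supported in $(0,1/2)$, with $\langle U',\R\rangle\ge1$ on its support. Let $m$ be an even integer in $[4/\eta,8/\eta]$. Put the target at $1/2$ and the auxiliary layers at $\lceil km/N\rceil/m$, $1\le k\le N$. These positions are within $\eta/4$ of $k/N$, so they satisfy \textit{Assumption \ref{as:design}}.

For the second member, add $c_1m^{-\gamma}\sin^2(\pi mu)\chi(u)\R$ to the curve. This has $C^\gamma$ norm $O(c_1)$ and vanishes at every position, so $\mathrm{TV}=0$. By \textit{Lemma \ref{lem:len}}, $t_0$ and $L$ decrease by the same amount, which is at least $c\,c_1m^{-\gamma}-Cc_1^2m^{2-2\gamma}$. Since $\gamma\ge2$, a small $c_1$ gives $\Lambda\ge c\eta^\gamma$.

\emph{The second term, and part (c).} Take $\bv$ as in \textit{Lemma \ref{lem:inv}}. After adding a small fixed multiple of $u\,\bv\bv^\top$ to $\psi^*(u)$, we may assume that $\langle U(1/2),\bv\bv^\top\rangle\ne0$. Put the target at $1/2$. For a small constant $h_0$, let $h=\min\{h_0,M^{-1/(2\gamma+1)}\}$. If $\kappa=\infty$, put $M=0$ and $h=h_0$. We may assume $h\ge\eta$, since otherwise the fourth term gives the bound.

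Let $\chi$ be smooth and supported in $[-1,1]$, with $\chi(0)=1$. For the second member, add
\[
a\,\chi\big((u-\tfrac12)/h\big)\,\bv\bv^\top,\qquad a=c_1h^\gamma ,
\]
which has $C^\gamma$ norm $O(c_1)$. By \textit{Lemma \ref{lem:len}}, $t_0$ changes by $a\langle U(1/2),\bv\bv^\top\rangle+O(ah)$, while $L$ changes by $O(ah)$. So $\Lambda\ge ca$ if $h_0$ is small.

Interpolate the two curves linearly. Only $O(Nh)$ layers move, and by \textit{Lemma \ref{lem:inv}}(i) the densities of trees with at most $2r$ edges do not. \textit{Lemma \ref{lem:info}} gives $\mathrm{TV}\le Cc_1\{h^{2\gamma+1}(M+D^2)\}^{1/2}\le Cc_1$. A small $c_1$ yields the second term when $\kappa<\infty$, and part (c) when $\kappa=\infty$.

\emph{The third term.} If $\kappa=2r+1$, the bound follows from the second term. So let $\kappa=2r+2$, and choose a unit vector $\bw\perp\mathcal F$.

We first choose $\bv\perp\cE_{r-1}$ so that $\mathcal S$ contains a nonzero matrix that annihilates $\bw$. If $\dim\cE_{r-1}^\perp\ge2$, take $\bv\perp\bw$, and $\bv\bv^\top$ is such a matrix. Otherwise $\cE_{r-1}^\perp=\RR\bv$. For $\Q\in\mathcal Q$ we have $\Q\bw\perp\cE_{r-1}$, so $\R\mapsto\R\bw$ maps $\mathcal S$ into a line. But $\dim\mathcal S\ge2$, because $\bar\x^\top\psi^*(u)\bar\x>0$ and $\bv\perp\bar\x$. So this map has a nonzero kernel.

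The map is not identically zero, since the $\psi^*(u)$ have no common null vector. Thus the rational function $\varrho(\R)=|\R\bw|^2/|\R|^2$ is not constant on $\mathcal S\setminus\{0\}$, nor on any open subset of it. By adding $u^2\R/2$ to $\psi^*(u)$ for a suitable small $\R\in\mathcal S$, if necessary, we obtain a curve $\psi$ in $\mathcal S$ along which $\varrho(\psi'(u))$ is not constant. The first member is $(\mu^*,\psi)$.

For the second, replace $\x$ by $\x+\sqrt a\,\xi\bw$, whose second moment is $\boldsymbol\Sigma=\mathbf I+a\bw\bw^\top$. In the normalization of \textit{Definition \ref{def:model}}, this is the model with latent position $\boldsymbol\Sigma^{-1/2}(\x+\sqrt a\,\xi\bw)$ and curve $\boldsymbol\Sigma^{1/2}\psi\boldsymbol\Sigma^{1/2}$. It lies in the neighborhood for small $a$. Its speed is
\[
\{\operatorname{tr}(\psi'\boldsymbol\Sigma\psi'\boldsymbol\Sigma)\}^{1/2}=|\psi'|\{1+a\varrho(\psi')+O(a^2)\}.
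\]
Let $\bar\varrho$ be the mean of $\varrho(\psi')$ with respect to arclength. Then $t_0/L$ changes by
\[
\frac aL\int_0^{u_0}\{\varrho(\psi')-\bar\varrho\}\,|\psi'|+O(a^2).
\]
Choose $u_0$ so that the integral is nonzero. Then $\Lambda\ge ca$ for small $a$.

Under the law of $\x+b\xi\bw$, the density $\tau(H)$ is an even polynomial in $b$, with second derivative at most $C^{|H|}$ in absolute value for $|b|\le1$. Along $b=\sqrt{a\theta}$ we therefore have $|\partial_\theta\tau(H)|\le aC^{|H|}$. By \textit{Lemma \ref{lem:inv}}(ii), this derivative vanishes for trees with fewer than $\kappa$ edges. \textit{Lemma \ref{lem:info}}, with all layers specified, gives $\mathrm{TV}\le Ca(nD^\kappa+1)^{1/2}$. Taking $a=c\min\{1,(nD^\kappa)^{-1/2}\}$ completes the proof of (a).
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor}}]
Since $nD^{2r+1}\ge nD^\kappa$ for large $n$, the three conditions imply $\eps_n(\iota)\to0$, and \textit{Theorem \ref{th:upper}} applies. Conversely, \textit{Theorem \ref{th:lower}} rules out consistency by part (c) if $\kappa=\infty$, by part (a) if $nD^\kappa$ is bounded along a subsequence, and by part (b) if $nD^\iota/N$ is. When $\iota_0=\iota$, part (a) matches \textit{Theorem \ref{th:upper}}.
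\end{proof}

\end{document}
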